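\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\def\HH{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Sym}{\mathbb S}
\newcommand{\scal}[2]{{\langle{{#1}\mid{#2}}\rangle}}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\lmo}{LMO}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{question*}{Question}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Arbitrary-precision linear minimization is as hard as matrix
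multiplication on every non-round spectral set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of symmetric or rectangular matrices is \emph{spectral} if
membership depends only on eigenvalues or singular values. It is
\emph{round} if membership depends only on the Frobenius norm and, in
the symmetric case, the trace. We prove that, on every non-round compact
convex spectral set of $n\times p$ matrices ($n\leq p$) and for all
sufficiently small $\varepsilon$, the cost of $\varepsilon$-approximate
linear minimization is at least an absolute constant times the border
rank of $n\times n$ by $n\times p$ matrix multiplication. The bound
holds for randomized real computation trees with any fixed finite
library of semialgebraic subroutines, each charged the square of its
number of arguments. The same bound holds for evaluating any non-round,
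locally Lipschitz spectral function. For semialgebraic spectral sets
with $p$ a fixed power of $n$, given subroutines for polynomial roots
and for the underlying vector problems, it follows that projection,
exact linear minimization, and arbitrary-precision linear minimization
all have the same complexity exponent.
\end{abstract}

\section{Introduction}

\begin{notation}
Let $2\leq n\leq p$. The space $\HH$, with the Frobenius inner product
$\scal{\cdot}{\cdot}$ and norm $\|\cdot\|$, is one of the following.
\begin{itemize}
\item[(S)] The real symmetric $n\times n$ matrices, on which $O(n)$ acts
by conjugation. Here $p=n$.
\item[(R)] The real $n\times p$ matrices, on which $O(n)\times O(p)$
acts by left and right multiplication.
\end{itemize}
A function on $\HH$ is \emph{spectral} if it is invariant under this
action. It is \emph{round} if it depends only on $(\tr x,\|x\|)$ in
case~(S), or only on $\|x\|$ in case~(R). A set is spectral or round if
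its indicator function is. For a nonempty compact convex set
$C\subset\HH$, $\proj_C(x)$ is the point of $C$ nearest to $x$, and
$\lmo_C(x)$ is the set of minimizers of $\scal{\cdot}{x}$ over $C$.
Following \cite{Wood25}, $v\in C$ is an \emph{$\varepsilon$-approximate
LMO of $x$} if $\scal{v}{x}\leq\min_{c\in C}\scal{c}{x}+\varepsilon$.
We write $R(n,p)$ for the border rank over $\CC$ of the matrix
multiplication form
$\sum_{i,j\leq n}\sum_{k\leq p}Z_{ij}Y_{ik}Y'_{jk}$. For $a\geq1$,
$\omega_a$ is the exponent of multiplying an $n\times n$ matrix by an
$n\times\lceil n^a\rceil$ matrix, and $\omega=\omega_1$ (see, e.g.,
\cite{Burg97,Lott83}).
\end{notation}

\begin{assumption}
\label{as:1}
Computation is exact and over the reals. We fix a finite \emph{library}
of semialgebraic maps $\RR^k\to\RR^l$ with $k\geq1$, called
\emph{gates}, which includes the four arithmetic operations (with
$u/0=0$). The library may depend on $\HH$ and on the problem, but not on
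the accuracy. An algorithm is a finite tree. Each node introduces a real
constant (cost $1$), branches on the sign of an available value (cost
$1$), or applies a gate to $k$ available values (cost $k^2$). Each leaf
outputs some available values. The \emph{cost} of a tree is $\dim\HH$,
for reading the input, plus the largest cost of a path. A randomized
algorithm of cost $s$ is a probability distribution on trees of cost at
most $s$. We let $P$ and $L(\varepsilon)$ be the least costs, possibly
infinite, of trees that compute $\proj_C$ and an
$\varepsilon$-approximate LMO on all inputs. The cost of
\emph{arbitrary-precision} linear minimization is
$L(0^+)\coloneqq\sup_{\varepsilon>0}L(\varepsilon)\leq L(0)$.
\end{assumption}

Woodstock \cite[Theorem~2]{Wood25} showed that $\proj_C(-\lambda x)$ is
an $\varepsilon$-approximate LMO of every $x$ as soon as
$\lambda\geq\sup_{c\in C}\|c\|^2/\varepsilon$; see \cite{Hu26} for
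inexact projections. Under Assumption~\ref{as:1}, this gives
\begin{equation}
\label{e:wood}
L(0^+)=\mathcal O(P).
\end{equation}
The case for Frank--Wolfe methods rests on sets where linear
minimization is much cheaper than projection, and the best-known
candidates are spectral \cite{Jagg13,Comb21}. On a spectrahedron, a
nuclear-norm ball, or a Fantope, a linear minimizer needs only a few
eigenvectors or singular vectors, while a projection may need all of
them. This compares particular algorithms, however. It does not tell us
whether \eqref{e:wood} is far from tight on these sets, or on any other
spectral set.

This article answers that question by a classification. For every
compact convex spectral set that is not round, Theorem~\ref{t:lmo} gives
\begin{equation}
\label{e:main}
L(0^+)\geq c\,R(n,p),
\end{equation}
where $c>0$ is an absolute constant. The bound also holds for randomized
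algorithms. Suppose further that $C$ is semialgebraic, that
$p=\lceil n^a\rceil$, and that the library can find polynomial roots and
solve the two problems for diagonal matrices. Then $P$, $L(0)$, and
$L(0^+)$ are all $\Theta(np)$ if $C$ is round, and all
$n^{\omega_a+o(1)}$ otherwise (Corollary~\ref{c:dich}). Thus, for this
entire class and up to a factor $n^{o(1)}$, both the converse of
\eqref{e:wood} and the conjecture $L(0)=\mathcal O(P)$ of \cite{Wood25}
hold. No hypothesis on $\omega_a$ is needed. Behind \eqref{e:main} is a
lower bound for evaluating any non-round, locally Lipschitz spectral
function (Theorem~\ref{t:fun}). The accuracy at which these bounds take
effect is not made explicit; see Remark~\ref{r:scope}.

The closest earlier result is due to Andrews \cite{Andr22}: a nonzero
polynomial that vanishes on all matrices of rank less than $r$ requires
$\Omega(R(r,r))$ multiplications. His proof degenerates the polynomial
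to a product of leading principal minors, following Andrews and Forbes
\cite{AnFo22}, and we use this idea in Proposition~\ref{p:low}.
Extracting a bilinear algorithm from a Taylor expansion goes back to
\cite{Stra73,Baur83}. Other related work includes reductions from
triangle detection to particular spectral sums \cite{Musc18}, and
eigenvalue lower bounds for algorithms restricted to matrix-vector
queries \cite{Brav20}.

Three further ingredients are needed here. First, algorithms for
eigenvalues compute multivalued algebraic functions. Taking the product
of all branches would give a rational function, but possibly at
exponential cost, so we follow the singularities one gate at a time.
Second, a general spectral function need not involve any determinant. We
continue it analytically to a matrix with three eigenvalues of high
multiplicity, where its third derivative contains a matrix product.
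Third, a degeneration to functions of the Gram matrix gives the correct
dependence on $p$.

\section{Relating singularities and matrix multiplication}

We first collect some facts; see \cite{Burg97} for border rank and
\cite{Boch98} for semialgebraic sets. The trilinear forms of border rank
at most $r$ form a Zariski closed set. Border rank is subadditive and
does not increase under linear substitutions. In particular,
\begin{equation}
\label{e:block}
R(n,p)\leq\lceil n/m\rceil^2\lceil p/q\rceil\,R(m,q).
\end{equation}

Let $\Phi$ be a holomorphic germ on a finite-dimensional complex vector
space $V$. Let $\rho(\Phi)$ be the least $r$ such that the trilinear
form $D^3\Phi(z)$ has border rank at most $r$ for all $z$ near the base
point. Then $\rho$ is subadditive and, by the identity theorem,
unchanged by analytic continuation. An upper bound on $\rho$ survives
affine substitutions and locally uniform limits. Moreover,
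\begin{equation}
\label{e:rules}
\rho(\partial_v\Phi)\leq2\rho(\Phi)
\qquad\text{and, if $\Phi$ does not vanish,}\qquad
\rho(\log\Phi)\leq\rho(\Phi)+4\dim V.
\end{equation}
The first bound follows by taking difference quotients. For the second,
$D^3\log\Phi-\Phi^{-1}D^3\Phi$ is a sum of four products of a linear
form and a bilinear form.

A germ $u$ is \emph{algebraic} if $Q(z,u(z))=0$ for some polynomial
$Q\neq0$, and its \emph{degree} is the least degree of such a $Q$. The
next definition records where a computation can become singular.

\begin{definition}
A \emph{chain} on $V$ is a tuple $d=(d_1,\ldots,d_T)$ of algebraic
holomorphic germs at a point $z_0$, none of which vanishes at $z_0$,
with the following property. For every $t$ and every path from $z_0$, if
$d_1,\ldots,d_{t-1}$ continue analytically along the path without
vanishing on it, then $d_t$ continues analytically along it. A path is
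\emph{admissible} if all the entries continue along it without
vanishing. We set
\[
\rho(d)\coloneqq\max_{c\in\CC^T}\rho\Big(\sum_{t=1}^Tc_t\log d_t\Big).
\]
\end{definition}

Continuing a chain along an admissible path, or multiplying its entries
by nonzero constants, gives a chain with the same $\rho$. If $\ell$ is
an affine map whose image contains $z_0$, then induction on $t$ shows
that $d\circ\ell$ is a chain and that $\ell$ maps its admissible paths
to admissible paths of $d$.

\begin{proposition}[Algorithms give chains]
\label{p:tree}
For every $s$, there is a bound $D$ with the following property. For
every tree of cost at most $s$ with a scalar output $f$, there is a
polynomial $F\neq0$ on $\HH$ of degree at most $D$ such that the
following holds on each open ball on which $F$ has no zero and $f$ is
somewhere positive. There are real-analytic functions $d_1,\ldots,d_T$
of degree at most $D$, with $T\leq s+1$ and $d_T=f$, whose germs at each
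point of the ball form a chain on $\HH\otimes\CC$ with
$\rho(d)\leq6(s+1)$.
\end{proposition}
\begin{proof}
The graph of one output of a gate is a finite union of sets defined by
polynomial equations and strict inequalities. Since the graph has only
one point above each argument $u$, one of the equations at that point is
nontrivial in the output variable. Take square-free parts by Euclid's
algorithm, with the necessary case distinctions. This partitions the
domain of the gate into finitely many semialgebraic \emph{pieces}. On a
piece, each output is a root of a fixed polynomial $Q(u,\cdot)$ whose
leading coefficient and discriminant do not vanish there. Let the
polynomial $\delta(u)$ be the product of these leading coefficients and
discriminants over all outputs of the gate.

Call an input \emph{regular} if, on some neighborhood of it, the path
through the tree, the pieces used, and the sign of $f$ are constant, and
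all computed values are continuous. The remaining inputs form a
semialgebraic set with empty interior, so they lie in the zero set of a
polynomial $F\neq0$. Apart from the values of the constants, there are
only finitely many trees of cost at most $s$. Hence quantifier
elimination bounds the degree of $F$, and of all the functions below,
independently of the tree.

Fix a ball as in the statement. On it, the path and the pieces are
constant and $f>0$. By the implicit function theorem, the outputs of
each gate are locally holomorphic functions of its arguments. Let $d_t$
be the polynomial $\delta$ of the $t$th gate on the path, evaluated at
the arguments of that gate, and append $d_T=f$. A root of a polynomial
with holomorphic coefficients continues along any path on which the
leading coefficient and discriminant do not vanish. Therefore, if
$d_1,\ldots,d_{t-1}$ continue without vanishing, then the outputs of the
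first $t-1$ gates continue, and so does $d_t$. Thus $d$ is a chain.

Now fix a point, and write $u^{[j]}$ for the Taylor term of degree $j$
of a value $u$. Let $\mathcal Q$ be the span of the products
$u^{[1]}w^{[1]}$, where $u$ and $w$ are arguments of the same gate,
together with $(f^{[1]})^2$. There are at most $s+1$ such products. For
a holomorphic function of arguments $u_1,\ldots,u_k$, the quadratic term
is a linear combination of the $u_i^{[2]}$ and $u_i^{[1]}u_j^{[1]}$. The
cubic term is a linear combination of the $u_i^{[3]}$,
$u_i^{[1]}u_j^{[2]}$, and $u_i^{[1]}u_j^{[1]}u_l^{[1]}$. By induction,
every computed value and every $\log d_t$ has its quadratic term in
$\mathcal Q$ and its cubic term in the ideal generated by $\mathcal Q$.
The cubic term of $\sum_tc_t\log d_t$ is thus a sum of at most $s+1$
products of three linear forms. The polarization of each product has
rank at most $6$.
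\end{proof}

The next result will be used both to let $\varepsilon\to0$ and to
degenerate a chain under a group action.

\begin{proposition}[Limits of chains]
\label{p:lim}
Let $(d^k)_k$ be chains on $V$ of the same length and of bounded degree.
After passing to a subsequence, there is a polynomial $F\neq0$ such that
the following hold for every closed ball $\Omega$ on which $F$ has no
zero.
\begin{enumerate}
\item
\label{p:limi}
For large $k$, some admissible path of $d^k$ ends in $\Omega$, and the
continuation along any such path extends holomorphically, without zeros,
to a neighborhood of $\Omega$.
\item
\label{p:limii}
Choose one such extension for each $k$, and again call it $d^k$. Along a
further subsequence, and after multiplying the entries by nonzero
constants, $d^k$ converges uniformly near $\Omega$ to a tuple $\bar d$
that is a chain at each point of $\Omega$. Every admissible path of
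$\bar d$ is admissible for $d^k$ when $k$ is large.
\end{enumerate}
We call $\bar d$ a \emph{limit} of $(d^k)_k$.
\end{proposition}
\begin{proof}
We first prove the following claim.
\begin{quote}
$(*)$ If holomorphic algebraic functions $u_k$ of bounded degree on an
open ball $O$ are uniformly bounded on a nonempty open set
$O'\subset O$, then they are locally uniformly bounded on $O$, and their
limits are algebraic.
\end{quote}
It suffices to prove this along a subsequence of an arbitrary
subsequence. We may therefore assume that the normalized equations $Q_k$
of $u_k$ converge to some $Q\neq0$. Every limit of $(u_k)_k$ satisfies
$Q$. Let $b(z)$ be the leading coefficient of $Q(z,y)$ in $y$. Let
$K\subset O\setminus\{b=0\}$ be compact and connected, and suppose that
it meets $O'$. Choose $M$ larger than the bound on $O'$ and larger than
the moduli of all roots of $Q(z,\cdot)$ for $z\in K$. For large $k$,
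$Q_k$ has no zero on $K\times\{|y|=M\}$, so $|u_k|<M$ on $K$ by
connectedness. Every compact subset of the connected open set
$O\setminus\{b=0\}$ lies in such a $K$. Finally, apply the maximum
principle to small parallel discs whose boundaries avoid $\{b=0\}$. This
gives local bounds on all of $O$ and proves $(*)$.

Let $F_k$ be the product, over $t$, of the leading coefficient, the
constant coefficient, and the discriminant of the minimal polynomial of
$d^k_t$. These are nonzero polynomials of bounded degree, so we may
normalize them and assume that $F_k\to F\neq0$. Choose an open ball
$O\supset\Omega$ on whose closure $F$ has no zero. For large $k$, $F_k$
has no zero on $O$. The set $\{F_k\neq0\}$ is dense and connected, and
all entries of $d^k$ continue without vanishing along paths in it.
Together with the monodromy theorem, this proves \ref{p:limi}.

Scale each entry so that $\max_\Omega|d^k_t|=1$. By $(*)$ and Montel's
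theorem, a subsequence converges locally uniformly on $O$ to algebraic
functions $\bar d_t\not\equiv0$. These have no zeros, by Hurwitz's
theorem. We now show by induction on $t$ that, if
$\bar d_1,\ldots,\bar d_{t-1}$ continue without vanishing along a path,
then $d^k_t$ continues for large $k$ through a fixed finite sequence of
overlapping balls covering the path, and converges on each ball. By the
induction hypothesis, the balls can be chosen so that
$d^k_1,\ldots,d^k_{t-1}$ are holomorphic and have no zeros on them for
large $k$. The chain property and the monodromy theorem extend $d^k_t$
to each ball in turn. Convergence passes from one ball to the next by
$(*)$ and Vitali's theorem. The limits continue $\bar d_t$, so $\bar d$
is a chain. Uniform convergence along the path also gives the last
assertion of \ref{p:limii}.
\end{proof}

\begin{proposition}
\label{p:borel}
Let $d$ be a chain on $V$, and let $\mathsf G\subset GL(V)$ be a
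connected solvable algebraic group. Then there are $g_k\in\mathsf G$ and
a limit $\bar d$ of $(d\circ g_k)_k$ such that
\begin{equation}
\label{e:semi}
\bar d_t(gz)=\chi_t(g)\,\bar d_t(z)
\end{equation}
for $g$ near the identity and $z$ near the base point. Each $\chi_t$ is
a holomorphic local homomorphism to $\CC^\times$ that is trivial on
unipotent one-parameter subgroups.
\end{proposition}
\begin{proof}
Choose a polynomial $Q_t(z,v,y)\neq0$ that vanishes when
$y=\partial_v\log d_t(z)$. The group acts on such polynomials by the
substitution $(z,v)\mapsto(gz,gv)$. Borel's fixed point theorem
\cite[Theorem~10.4]{Bore91} states that a connected solvable group
acting on a nonempty complete variety has a fixed point. Apply it to the
orbit closure of $([Q_1],\ldots,[Q_T])$ in a product of projective
spaces. Since orbits are constructible, the fixed point
$([\bar Q_1],\ldots,[\bar Q_T])$ is a limit, in the usual topology, of
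the translates by some sequence $(g_k)_k$.

Let $\bar d$ be a limit of $(d\circ g_k)_k$. Then
$\bar Q_t(z,v,\partial_v\log\bar d_t(z))=0$. Since $[\bar Q_t]$ is
fixed, the continuous function
$g\mapsto(\partial_{gv}\log\bar d_t)(gz)$ takes its values among the
roots of $\bar Q_t(z,v,\cdot)$. For a dense set of $(z,v)$ there are
finitely many roots, so this function is constant near the identity.
Hence $\bar d_t(gz)/\bar d_t(z)$ does not depend on $z$. This gives
\eqref{e:semi}, which in turn shows that $\chi_t$ is a local
homomorphism. On a unipotent one-parameter subgroup, $\chi_t$ has the
form $\tau\mapsto e^{\kappa\tau}$. It is also algebraic in $\tau$ by
\eqref{e:semi}, so $\kappa=0$.
\end{proof}

We now specialize to the space $\Sym^N$ of complex symmetric $N\times N$
matrices. Fix an integer $q\geq0$. For a germ $\Phi$ at $S_0\in\Sym^N$,
define the germ
\[
\Phi^\sharp(S,Y)\coloneqq\Phi(S+YY^\top)
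\qquad\text{at }(S_0,0)\in\Sym^N\times\CC^{N\times q}.
\]
Put $\rho_q(\Phi)\coloneqq\rho(\Phi^\sharp)$, and define $\rho_q(d)$ for
a chain accordingly. Thus $\rho_0=\rho$; positive $q$ will be used for
rectangular matrices. An upper bound on $\rho_q$ survives continuation
and limits. It also survives a substitution $S\mapsto A+USU^\top$, which
lifts to the affine map $(S,Y)\mapsto(A+USU^\top,UY)$.

Matrix multiplication will appear in two ways. Let $J_1,J_2,J_3$ be
disjoint sets of $m$ indices, and let $i,j,k$ range over $J_1,J_2,J_3$,
respectively. Consider the Taylor expansion of $\Phi(S_0+Z)$.
\begin{itemize}
\item[(M1)] Suppose that, for $Z$ supported on the off-diagonal blocks
determined by $J_1,J_2,J_3$, the cubic term is
$\sum w_kZ_{ij}Z_{jk}Z_{ki}$ with all $w_k\neq0$. Then
$\rho_q(\Phi)\geq R(m,m)$.
\item[(M2)] Suppose that, for $Z$ supported on $J_1\times J_2$ and its
transpose, the quadratic term is $\sum w_jZ_{ij}^2$ with all
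$w_j\neq0$. Then $\rho_q(\Phi)\geq R(m,q)$.
\end{itemize}
For (M1), restrict each argument of $D^3\Phi$ to one pair of blocks and
absorb the weights into the variables. For (M2), take $Y$ and $Y'$
supported on the rows $J_1$ and $J_2$, respectively, and note that
\[
D^3\Phi^\sharp(S_0,0)\big[(Z,0),(0,Y),(0,Y')\big]
=D^2\Phi(S_0)\big[Z,YY'^\top+Y'Y^\top\big]
=2\sum_{i,j}\sum_{l\leq q}w_jZ_{ij}Y_{il}Y'_{jl}.
\]

The following is a version, for chains, of Andrews' theorem
\cite{Andr22} that a cheap nonzero polynomial cannot vanish on all
matrices of low rank.

\begin{proposition}[Cheap chains reach low rank]
\label{p:low}
Let $1\leq m\leq N/3$, and let $d$ be a chain on $\Sym^N$ with
$\rho_q(d)<R(m,\max\{m,q\})$. Then, for every $E_0\in\Sym^N$, some
admissible path of $d$ ends at a point $E_0+HH^\top$ with
$H\in\CC^{N\times3m}$.
\end{proposition}
\begin{proof}
After a translation, $E_0=0$. Apply Proposition~\ref{p:borel} to the
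invertible lower triangular matrices $b$, acting by $S\mapsto bSb^\top$.
This gives a sequence $(b_k)_k$ and a limit $\bar d$ with
$\rho_q(\bar d)\leq\rho_q(d)$. Let $\Delta_l$ be the $l$th leading
principal minor. We may take a base point at which no $\Delta_l$
vanishes. Such a point has the form $b_0b_0^\top$, so after replacing
$b_k$ by $b_kb_0$ we may assume that it is $I$. For $b$ near $I$, the
matrices $bb^\top$ fill a neighborhood of $I$, and
$\Delta_l(bb^\top)=(b_{11}\cdots b_{ll})^2$. Hence \eqref{e:semi} gives,
up to constant factors,
\[
\bar d_t=\prod_{l=1}^N\Delta_l^{\alpha_{tl}},\qquad\alpha_{tl}\in\CC.
\]

Let $l_t$ be the largest $l$ such that $\alpha_{jl}\neq0$ for some
$j\leq t$, with $l_t=0$ if there is none. Fix $l>l_{t-1}$. The minors
are distinct irreducible polynomials, so there is a point at which
$\Delta_l$ has a simple zero and no other leading minor vanishes. Join
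$I$ to this point by a path that avoids the zeros of all leading minors
before its end. The entries $\bar d_1,\ldots,\bar d_{t-1}$ continue
along this path without vanishing. Therefore $\bar d_t$ continues as
well, which forces $\alpha_{tl}$ to be a nonnegative integer. It follows
that
\begin{equation}
\label{e:nogap}
\sum_{l\geq i}\alpha_{tl}>0\qquad\text{whenever }l_{t-1}<i\leq l_t.
\end{equation}
Every $i\leq l_T$ lies in one of these ranges. Hence, for generic
$c\in\CC^T$, the numbers
$\beta_i\coloneqq\sum_tc_t\sum_{l\geq i}\alpha_{tl}$ are nonzero for all
$i\leq l_T$. Put $\Phi=\sum_tc_t\log\bar d_t$. Expanding the logarithm
of each minor gives
\[
\Phi(I+Z)=\Phi(I)+\sum_i\beta_iZ_{ii}
-\frac12\sum_{i,j}\beta_{\max\{i,j\}}Z_{ij}^2
+\frac13\sum_{i,j,k}\beta_{\max\{i,j,k\}}Z_{ij}Z_{jk}Z_{ki}+\cdots.
\]
If $l_T\geq3m$, then (M1) and (M2) apply to the first three consecutive
blocks of $m$ indices, which contradicts the hypothesis. So $l_T<3m$,
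and the segment from $I$ to $\diag(I_{3m},0)$ is admissible for
$\bar d$. By Proposition~\ref{p:lim}, for large $k$ some admissible path
of $d$ ends at $b_k\diag(I_{3m},0)b_k^\top$.
\end{proof}

\section{Classifying spectral functions and sets}

Complex gradients are taken with respect to the bilinear form
$\tr(XY^\top)$. A germ $\Phi$ on $\Sym^n$ is \emph{locally invariant} if
$\nabla\Phi(A)$ commutes with $A$ for all $A$. Equivalently,
$\Phi(e^KAe^{-K})=\Phi(A)$ for all small skew-symmetric $K$. This
property is preserved by continuation.

\begin{proposition}
\label{p:inv}
Let $n\geq15$ and $m=\lfloor(n-3)/12\rfloor$. Let $d$ be a chain on
$\Sym^n$ such that $\Phi\coloneqq\log d_T$ is locally invariant. Suppose
that, at the base point $A$, one of the following holds:
\begin{enumerate}
\item
\label{p:invi}
$q=0$, and $I$, $A$, $\nabla\Phi(A)$ are linearly independent;
\item
\label{p:invii}
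$q\geq m$, and $I$, $\nabla\Phi(A)$ are linearly independent.
\end{enumerate}
Then
\begin{equation}
\label{e:inv}
3\rho_q(d)+4n(n+q)\geq R(m,\max\{m,q\}).
\end{equation}
\end{proposition}
\begin{proof}
Suppose that \eqref{e:inv} fails. After moving the base point slightly,
$A$ has distinct eigenvalues. After a complex orthogonal change of
basis, $A$ is diagonal, and hence so is $\nabla\Phi(A)$. Put $N=n-3$,
let $\nu_1,\nu_2,\nu_3$ be the last three diagonal entries of $A$, and
set
\[
\ell(E)\coloneqq\diag(E,\nu_1,\nu_2,\nu_3)\qquad(E\in\Sym^N).
\]
Let $\gamma_j(E)$ be the diagonal entry of $\nabla\Phi(\ell(E))$ in
position $N+j$. Regard $\gamma_j(E)$ as data at the node $\nu_j$. Let
$W(E)$ be the divided difference $\gamma[\nu_1,\nu_2,\nu_3]$ in
case~\ref{p:invi}, and $\gamma[\nu_1,\nu_2]$ in case~\ref{p:invii}. By
the independence hypothesis, the basis can be ordered so that $W\neq0$
at the base point.

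The function $W$ is the restriction of a derivative of $\Phi$ in a fixed
direction. It is therefore algebraic, and it continues along every
admissible path of $d\circ\ell$. Thus $d'\coloneqq(d\circ\ell,W)$ is a
chain on $\Sym^N$, and \eqref{e:rules} gives
\[
\rho_q(d')\leq3\rho_q(d)+4n(n+q)<R(m,\max\{m,q\}).
\]
Since $N\geq12m$, there is a diagonal $E_0\in\Sym^N$ containing a block
$\nu_jI_{4m}$ for each $j$. By Proposition~\ref{p:low}, $\Phi$ continues
to a full neighborhood in $\Sym^n$ of a point
\[
A_1=\ell(E_1),\qquad\text{where }E_1=E_0+HH^\top\text{ and }W(E_1)\neq0.
\]

Let $H_j$ be the $4m\times3m$ submatrix of $H$ whose rows correspond to
the block $\nu_jI_{4m}$. After a small perturbation of $H$, each
$H_j^\top H_j$ is invertible. Then $\ker H_j^\top$ has dimension $m$ and
has an orthonormal basis for the bilinear form $u^\top w$. Padded with
zeros, these vectors are eigenvectors of $A_1$ for $\nu_j$, and so is
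the coordinate vector $e_{N+j}$. Choose $m$ of these $m+1$ vectors for
each $j$, including $e_{N+j}$. They form a matrix $U\in\CC^{n\times3m}$
with
\[
U^\top U=I,\qquad A_1U=U\Lambda,\qquad
\Lambda\coloneqq\diag(\nu_1I_m,\nu_2I_m,\nu_3I_m).
\]
Define $\Psi(\Lambda+Z)\coloneqq\Phi(A_1+UZU^\top)$, so that
$\rho_q(\Psi)\leq\rho_q(d)$. Since $\nabla\Psi=U^\top(\nabla\Phi)U$ and
$(A_1+UZU^\top)U=U(\Lambda+Z)$, the germ $\Psi$ is locally invariant.
Hence the symmetric matrix $\nabla\Psi(\Lambda)$ commutes with $\Lambda$
and with every skew-symmetric matrix that commutes with $\Lambda$. It is
therefore scalar on each of the three blocks. Because $e_{N+j}$ is a
column of $U$, the $j$th scalar is $\gamma_j(E_1)$.

Let $\pi$ be a polynomial of degree at most three with
$\pi'(\nu_j)=\gamma_j(E_1)$ for $j=1,2,3$. The germ
$S\mapsto\Psi(S)-\tr\pi(S)$ is locally invariant and has zero gradient
at $\Lambda$. Let $Z$ have zero diagonal blocks, and let $K$ be the
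skew-symmetric matrix with off-diagonal blocks
$K_{ij}=Z_{ij}/(\nu_i-\nu_j)$ and zero diagonal blocks. Then
$e^K(\Lambda+Z)e^{-K}=\Lambda+\mathcal O(\|Z\|^2)$. Consequently, for
such $Z$,
\begin{equation}
\label{e:four}
\Psi(\Lambda+Z)=\text{const}+\tr\pi(\Lambda+Z)+\mathcal O(\|Z\|^4).
\end{equation}
The cubic term of \eqref{e:four} is
$\frac13\gamma[\nu_1,\nu_2,\nu_3]\tr Z^3$. If $Z$ is supported on the
blocks $(1,2)$ and $(2,1)$, the quadratic term is
$\frac12\gamma[\nu_1,\nu_2]\tr Z^2$. Since $W(E_1)\neq0$, we may apply
(M1) in case~\ref{p:invi} and (M2) in case~\ref{p:invii}. In both cases
$\rho_q(d)\geq R(m,\max\{m,q\})$, a contradiction.
\end{proof}

For a locally Lipschitz function $h\colon\HH\to\RR$, let $B_h$ be the
set of points $x$ at which $h$ is differentiable and
\[
\nabla h(x)\notin\spn\{I,x\}\ \text{ in case (S)},\qquad
\nabla h(x)\notin\spn\{x\}\ \text{ in case (R)}.
\]

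\begin{theorem}
\label{t:fun}
There is an absolute constant $c_0>0$ with the following property.
Suppose that Assumption~\ref{as:1} holds, and let $h\colon\HH\to\RR$ be
locally Lipschitz, spectral, and not round. Then $B_h$ has positive
Lebesgue measure. Moreover, for every bounded Borel set $B\subset B_h$
and every $\theta>0$, there is an $\varepsilon_0>0$ such that every tree
whose output is within $\varepsilon_0$ of $h$ on a subset of $B$ of
measure at least $\theta$ has cost at least $c_0R(n,p)$.
\end{theorem}
\begin{proof}
Suppose that $B_h$ is null. Let $\mathcal K$ be a skew-adjoint operator
on $\HH$, with $\mathcal KI=0$ in case~(S). By Rademacher's theorem,
$\scal{\nabla h(x)}{\mathcal Kx}=0$ almost everywhere. Fubini's theorem
and continuity give $h\circ e^{\mathcal K}=h$. Hence $h$ is round, a
contradiction.

For the second assertion, suppose that for each $k\geq1$ some tree of
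cost at most $s$ has an output $f_k$ with $|f_k-h|\leq1/k$ on a set
$S_k\subset B$ of measure at least $\theta$. It suffices to show that
$R(n,p)=\mathcal O(s)$ with an absolute constant. Note that
$s\geq\dim\HH\geq np/2$. Since $R(n,p)\leq n^2p$, we may assume that
$n\geq15$. After adding a constant to $h$ and to the outputs, which
increases $s$ by at most $5$, we may also assume that $h\geq2$ on $B$.

\emph{Step 1: a chain ending in $h$.}
We use the following observation twice. A bounded open subset of $\HH$
can be covered, up to arbitrarily small measure, by finitely many small
closed balls that lie in it and avoid the zeros of a given nonzero
polynomial. So if the $S_k$ meet this open set in measure bounded below,
then, along a subsequence, they meet one of these balls in measure
bounded below.

Normalize the polynomials given by Proposition~\ref{p:tree}, and pass to
a subsequence along which they converge to a nonzero polynomial. The
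observation gives a fixed ball of $\HH$ to which
Proposition~\ref{p:tree} applies for all large $k$, and which meets the
$S_k$ in measure bounded below. We obtain chains $d^k$ on this ball,
which we may take to have the same length, with $d^k_T=f_k$. Apply
Proposition~\ref{p:lim} and then the observation again. This gives a
complex ball $\Omega$ with real center, whose real points lie in the
first ball, such that the $S_k\cap\Omega$ have measure bounded below.
On $\Omega$, take the extensions that agree with the real chains, and
let $d$ be a limit of them.

There are constants $\lambda_k$ such that $\lambda_kf_k\to d_T$
uniformly on $\Omega$. On $S_k$ we have $1\leq f_k\leq1+\sup_Bh$, and
$d_T$ has no zero on $\Omega$. So $|\lambda_k|$ is bounded above and
away from zero. After passing to a subsequence and rescaling $d_T$, we
have $f_k\to f\coloneqq d_T$ uniformly on $\Omega$. Hence $f=h$ on
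$\limsup_k(S_k\cap\Omega)$, a set of positive measure, and
$\nabla f=\nabla h$ at its density points. Invariance of $h$ says that
$\nabla h(x)$ commutes with $x$ in case~(S), and that
$\nabla h(x)x^\top$ and $x^\top\nabla h(x)$ are symmetric in case~(R).
The same identities hold for $f$ on a real set of positive measure, and
therefore identically. In summary,
\begin{equation}
\label{e:chain}
\rho(d)\leq6(s+1),
\end{equation}
and $f$ is invariant under the elements near the identity of the
complexified group. We take as base point one of the above density
points $x_0\in B_h$, chosen to have distinct eigenvalues in case~(S) and
distinct positive singular values in case~(R).

\emph{Step 2: case (S).}
Proposition~\ref{p:inv}\ref{p:invi} applies to $d$. By \eqref{e:block},
\eqref{e:inv}, and \eqref{e:chain}, $R(n,n)=\mathcal O(s)$.

\emph{Step 3: case (R) with $p<3n$.}
Write $x_0=U(\diag\sigma,0)U'^\top$ with $U$ and $U'$ orthogonal. The
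two symmetry identities force
$\nabla f(x_0)=U(\diag\gamma,0)U'^\top$, where
$\gamma\notin\spn\{\sigma\}$. Suppose that the points
$(\sigma_i,\gamma_i)$ lie on a line. This line misses the origin, so
negating one point makes them non-collinear. Negating a column of $U$
has exactly this effect. We may thus assume, allowing one $\sigma_i$ to
be negative, that the points are not collinear. The composition of $d$
with $A\mapsto U(A,0)U'^\top$ is then a chain on $\Sym^n$ that satisfies
Proposition~\ref{p:inv}\ref{p:invi}. Hence
$R(n,p)\leq3R(n,n)=\mathcal O(s)$.

\emph{Step 4: case (R) with $p\geq3n$.}
Put $q=p-2n\geq p/3$. After a complex linear change of the column
coordinates, we can write $X=(X_1,X_2,X_3)$, with $n$, $q$, and $n$
columns, so that the Gram matrix becomes
\[
G(X)=X_1X_3^\top+X_3X_1^\top+X_2X_2^\top.
\]
For $M\in\CC^{n\times q}$ and skew-symmetric $K\in\CC^{n\times n}$, the
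maps
\[
(X_1,X_2,X_3)\mapsto
\big(X_1,\;X_2+X_1M,\;X_3-X_2M^\top-\tfrac12X_1MM^\top+X_1K\big)
\]
preserve $G$ and form a connected unipotent subgroup $\mathsf U$ of
$SO(p,\CC)$. This group acts simply transitively on the matrices with a
given invertible $X_1$ and a given $G$. Proposition~\ref{p:borel} yields
a limit $\bar d$ whose entries are locally $\mathsf U$-invariant, with
$\rho(\bar d)\leq\rho(d)$.

Since $f$ is already locally $\mathsf U$-invariant, the zero set of its
minimal polynomial is $\mathsf U$-invariant. The last entries of the
translated chains are therefore roots of this irreducible polynomial,
which has only finitely many holomorphic roots on a ball. Hence
$\bar d_T$ is a constant multiple of a continuation of $f$. In
particular, it is locally invariant under $SO(n,\CC)\times SO(p,\CC)$,
and its gradient is generically not parallel to $X$. Choose a base point
$X^0$ with this last property at which $X_1^0$ and $G^0=G(X^0)$ are
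invertible. Near $X^0$, the map $G$ is a submersion whose fibers are
locally the orbits of $SO(p,\CC)$. So $\bar d_T=\phi\circ G$, where
$\phi$ is locally invariant on $\Sym^n$. In the original coordinates
$\nabla\bar d_T(X)=2\nabla\phi(G(X))X$, and hence
$\nabla\phi(G^0)\notin\spn\{I\}$.

Consider the affine map
\[
\ell(S,Y)\coloneqq\Big(X^0_1,\;X^0_2+Y,\;
X^0_3+\big(\tfrac12(S-G^0)-Y(X_2^0)^\top\big)(X_1^0)^{-\top}\Big).
\]
Direct expansion gives $G(\ell(S,Y))=S+YY^\top$. Let $\hat d$ be the
chain $S\mapsto\bar d(\ell(S,0))$ on $\Sym^n$, whose last entry is
$\phi$. The points $\ell(S,Y)$ and $\ell(S+YY^\top,0)$ have the same
$X_1$ and the same $G$. Local $\mathsf U$-invariance therefore gives
$\hat d_t^{\,\sharp}=\bar d_t\circ\ell$ near $(G^0,0)$, so
$\rho_q(\hat d)\leq\rho(\bar d)\leq6(s+1)$. Now
Proposition~\ref{p:inv}\ref{p:invii} and \eqref{e:block} give
$R(n,p)=\mathcal O(s)$.
\end{proof}

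\begin{remark}
Theorem~\ref{t:fun} applies to every unitarily invariant norm on
$\RR^{n\times p}$ that is not a multiple of the Frobenius norm. In
case~(S) with $n\geq3$, it applies to each ordered eigenvalue, to the
distance from the positive semidefinite cone, and to every invariant
polynomial that is not a function of $\tr x$ and $\tr x^2$. The constant
$c_0$ does not depend on the degree of the polynomial.
\end{remark}

\begin{theorem}
\label{t:lmo}
There is an absolute constant $c>0$ with the following property. Suppose
that Assumption~\ref{as:1} holds, and let $C\subset\HH$ be a nonempty
compact convex spectral set that is not round. Then there is an
$\varepsilon_0>0$, depending on $C$ and the library, such that
\[
L(\varepsilon)\geq c\,R(n,p)\qquad\text{for all }
\varepsilon\in[0,\varepsilon_0].
\]
The same bound holds for randomized algorithms that return an
$\varepsilon$-approximate LMO with probability at least $1/2$ on each
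input.
\end{theorem}
\begin{proof}
The function $h(x)=\min_{v\in C}\scal{v}{x}$ is Lipschitz and spectral.
It determines $C$, so it is not round. Choose a bounded Borel set
$B\subset B_h$ of measure $2\theta>0$, and take $\varepsilon_0$ from
Theorem~\ref{t:fun}. By Fubini's theorem, a randomized algorithm as in
the statement includes a tree whose output $v$ is an
$\varepsilon$-approximate LMO on a subset of $B$ of measure at least
$\theta$. Computing $\scal{v}{x}$ adds $\mathcal O(\dim\HH)$ to the
cost, and so multiplies it by at most an absolute constant. Now apply
Theorem~\ref{t:fun}.
\end{proof}

For the matching upper bound, let $C_0\subset\RR^n$ be the set of
diagonals of the diagonal matrices in $C$. For instance, $C_0$ is the
simplex for the spectrahedron and the $\ell_1$ ball for the nuclear-norm
ball. In these two examples, the gates for $C_0$ in the next result can
be replaced by $\mathcal O(n^2)$ arithmetic operations and comparisons.

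\begin{corollary}[Projection and LMO have the same exponent]
\label{c:dich}
Fix $a\geq1$, with $a=1$ in case~{\rm(S)}, and let $p=\lceil n^a\rceil$.
Let $C\subset\HH$ be nonempty, compact, convex, spectral, and
semialgebraic. Suppose that Assumption~\ref{as:1} holds with a library
that contains square roots, the real roots of polynomials of degree at
most $n$, $\proj_{C_0}$, and a semialgebraic selection of $\lmo_{C_0}$.
\begin{enumerate}
\item
\label{c:i}
If $C$ is round, then $P$, $L(0)$, and $L(0^+)$ are all $\Theta(np)$.
\item
\label{c:ii}
Otherwise, for every $\eta>0$, all three are $\Omega(n^{\omega_a})$ and
$\mathcal O(n^{\omega_a+\eta})$.
\end{enumerate}
The implied constants depend only on $a$ and $\eta$. In particular,
$P\leq n^{o(1)}L(0^+)$ and $L(0)\leq n^{o(1)}P$, uniformly in $C$.
\end{corollary}
\begin{proof}
\ref{c:i}: In case~(R), $C$ is a ball. In case~(S), both problems can be
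solved within a plane containing $I$ and $x$. All such planes meet $C$
in congruent sets, so one call to a gate for $C_0$ and $\mathcal O(n^2)$
further operations suffice. The lower bound is the cost of reading the
input.

\ref{c:ii}: Border rank bounds the exponent, in the sense that
$R(n,\lceil n^a\rceil)\geq n^{\omega_a}$ \cite{Bini80,Lott83}. Hence the
lower bounds follow from Theorem~\ref{t:lmo} and \eqref{e:wood}.

For the upper bounds, we first diagonalize a real symmetric matrix $A$.
Keller-Gehrig's algorithm \cite{Kell85} uses
$\mathcal O(n^{\omega+\eta})$ arithmetic operations and zero tests to
find an invertible $K$ such that $K^{-1}AK$ is block upper triangular
with companion matrices on the diagonal. In particular, $K^{-1}AK$ is
upper Hessenberg. At the same cost, recursive Cholesky factorization
gives $K^\top K=M^\top M$ with $M$ upper triangular. Then $Q=KM^{-1}$ is
orthogonal, and $Q^\top AQ=M(K^{-1}AK)M^{-1}$ is symmetric and
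Hessenberg, hence tridiagonal. Split it at its zero off-diagonal
entries. Each block has simple eigenvalues. The characteristic
polynomials of the blocks, their roots, and the normalized eigenvectors
(from the three-term recurrence) cost $\mathcal O(n^2)$ in total. One
more matrix product gives $A=U\diag(\lambda)U^\top$ with $U$ orthogonal.

For a convex spectral set, a projection or a linear minimizer is
obtained by solving the same problem over $C_0$ for the eigenvalues or
singular values of $x$, and keeping the eigenvectors or singular vectors
\cite{Lewi96}. This settles case~(S). In case~(R), compute
$xx^\top=U\diag(\sigma)^2U^\top$, and let $\tau$ solve the problem over
$C_0$ for $\sigma$. Since $C_0$ is convex and invariant under sign
changes, we may set $\tau_i=0$ whenever $\sigma_i=0$. The answer is then
$U\diag(\tau_i/\sigma_i)U^\top x$. The two rectangular products cost
$\mathcal O(n^{\omega_a+\eta})$, since the exponent is unchanged by
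permuting the three dimensions.
\end{proof}

\section{Conclusion}

\begin{remark}
\label{r:scope}
The threshold $\varepsilon_0$ comes from a compactness argument, and we
give no bound on it. The results therefore concern the regime of
\eqref{e:wood}, in which one cost must serve for every accuracy. They do
not contradict the advantage of Lanczos-based linear minimization at
moderate accuracy or on sparse inputs \cite{Jagg13,Comb21}. Nor do they
exclude algorithms of cost
$np\cdot\operatorname{polylog}(np/\varepsilon)$. If the library is too
weak to make $L(0^+)$ finite, then \eqref{e:main} holds trivially; this
is why Assumption~\ref{as:1} admits arbitrary semialgebraic gates.
\end{remark}

Under the hypotheses of Corollary~\ref{c:dich}, no spectral set
separates projection from arbitrary-precision linear minimization by a
power of $n$, in either direction. The exponent is the same for all
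non-round sets, whatever the rank of their extreme points. A large
eigengap does not lower it either. For the spectrahedron with $n\geq3$,
the set $B_h$ has full measure, so Theorem~\ref{t:fun} applies on every
open set of inputs.

This article does not settle the conjecture of \cite{Wood25} for general
convex sets. For spectral sets, the main remaining issue is the accuracy
at which the two problems become equally hard.

\begin{question*}
For the spectrahedron, with arithmetic and square-root gates only, is
there a constant $b$ such that $L(2^{-n^b})\geq n^{\omega-o(1)}$?
\end{question*}

\end{document}
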